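\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mLC}{\mathrm{Lin}_{\mathcal{C}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\Cov}{\mathbf{Cov}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Omnipredictors from Supporting Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

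\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is a single predictor whose output can be post-processed to
compete with a hypothesis class $\mC$ under many different losses. Gopalan,
Kalai, Reingold, Sharan and Wieder proved that an $\alpha$-approximately
multicalibrated partition yields an omnipredictor for all $(B,\eps)$-nice
convex losses, with error $2\alpha B+\eps$.

We give a simpler proof of this theorem, with the same hypotheses, the same
post-processing and the same error. The original argument conditions on the
label, applies Jensen's inequality, compares clipped conditional means, and
converts their difference into a covariance. We place a line under the loss of
each label and take an expectation. The linear term is already a multiple of
the covariance that multicalibration bounds.

The same lines prove the multi-class version of the theorem. For real-valued
labels and smooth losses, they give an error linear in $\alpha$ without
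discretizing the label.
\end{abstract}

\section{Introduction}

A forecast usually has more than one user. A farmer and a dam operator may read
the same probability of flooding, yet pay very different prices for a wrong
decision. The forecaster would like to serve both without knowing those prices.

Formally, there is a distribution $\D$ over points $x\in\X$ and labels
$y\in\zo$, and taking the action $t\in\R$ costs $\ell(y,t)$. A user sees a
prediction $f(x)\in[0,1]$ and acts as though it were the true probability of
the label $1$. Gopalan, Kalai, Reingold, Sharan and Wieder \cite{omni}
introduced \emph{omnipredictors} to capture the situation where every such user
does nearly as well as the hypothesis in a class $\mC$ that is best for their
own loss.

\subsection{Omnipredictors from multicalibration}

The main theorem of \cite{omni} derives this guarantee from multicalibration, a
fairness notion due to \cite{hkrr}. Partition $\X$ into states so that, for
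each $c\in\mC$, the covariance of $c(\x)$ and $\y$ within a state has average
absolute value at most $\alpha$. In each state, predict the mean label. The
theorem \cite[Theorem 6.3]{omni} says that this is an omnipredictor, with error
$2\alpha B+\eps$, for all convex losses that are $B$-Lipschitz on an interval
containing an $\eps$-optimal action for each label.

\paragraph{Our main result.}
We prove this theorem (Theorem~\ref{thm:main} below) from {\bf one pointwise
inequality and linearity of expectation}. The statement is unchanged. In
particular, the hypotheses in $\mC$ may be unbounded, and the losses need not
be differentiable, bounded or globally Lipschitz. The only fact that we use
about convex functions is that they lie above their one-sided tangents.

Computing a multicalibrated partition from a weak agnostic learner is the
subject of a separate result \cite[Theorem 9.2]{omni}, which we neither use nor
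reprove.

\paragraph{Beyond binary labels.}
The pointwise inequality holds for any label set, and gives the multi-class
theorem of \cite{omni} at once. For labels in $[0,1]$ and losses whose
derivative in the action is $L$-Lipschitz in the label, it gives error
$\alpha L+\eps$. The reduction in \cite{omni}, which rounds the label and does
not assume smoothness, has error of order $\sqrt{\alpha}$.

\subsection{Technical overview: one line for each label}
\label{sec:overview}

Fix a state and a hypothesis $c$, and let $\mu$ be the mean of $c(\x)$ in that
state. Suppose for now that the loss is differentiable and $B$-Lipschitz on all
of $\R$.
\begin{enumerate}
\item {\bf Draw the tangents at the mean.} If $g(y)$ is the slope of
$\ell(y,\cdot)$ at $\mu$, then
\[ \ell(\y,c(\x))\ \geq\ \ell(\y,\mu)+g(\y)\,(c(\x)-\mu). \]
\item {\bf Take the expectation.} The first term on the right becomes the loss
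of a constant action, and the user already takes the best constant action for
the state. The second becomes $(g(1)-g(0))\Cov[c(\x),\y]$, and
$|g(1)-g(0)|\leq 2B$.
\end{enumerate}
For such losses this is the entire proof. In general, $\mu$ may lie outside the
interval on which the loss is Lipschitz. We then use either the tangent at the
nearest point of the interval or a horizontal line.

\subsection{Organization of this paper}

Section~\ref{sec:related} compares the proof with earlier ones, and
Section~\ref{sec:prelim} gives the definitions. The main theorem is proved in
Section~\ref{sec:binary}. Section~\ref{sec:real} treats multi-class and
real-valued labels.

\section{Related work}
\label{sec:related}

\paragraph{Conditioning on the label.}
The closest argument, and the simplest earlier proof that we know of, is the
original one \cite[Section 6.2]{omni}. Within each state it
\begin{enumerate}
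\item[(i)] splits the distribution by label, and uses Jensen's inequality to
replace $c(\x)$ by the label-dependent action $\E[c(\x)\mid\y]$;
\item[(ii)] clips this action to the Lipschitz interval, using a lemma, stated
there without proof, that clipping costs at most $\eps$;
\item[(iii)] moves to the clipped unconditional mean, using the Lipschitz
property of both the loss and the clipping map;
\item[(iv)] converts the distance between the conditional and unconditional
means into a covariance, by an identity for Boolean variables;
\item[(v)] compares the resulting constant action with the best one.
\end{enumerate}
We take from that proof the choice of the clipped mean as the constant to
compare with, and step (v). Steps (i)--(iv) are replaced by the expectation of
the inequality in Lemma~\ref{lem:line}. That lemma involves no probability, and
its proof is about as long as a proof of step (ii) alone. No label-conditional
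distribution or label-dependent action appears.

The implication from multicalibration to omniprediction has since been extended
to constrained problems \cite{constrained}, to swap omniprediction \cite{swap}
and to the online setting \cite{online}. To our knowledge, the analyses of
general convex losses in these works also go through label-conditional means.

\paragraph{Loss outcome indistinguishability.}
A different short route to omniprediction was found in \cite{lossoi}, and it
underlies much recent work, for example \cite{okk,fp,nr}. It shows that
expected losses barely change when the labels are resampled from the predictor.
This requires the residual $\y-f(\x)$ to be nearly uncorrelated with the
functions $\ell(1,c(\x))-\ell(0,c(\x))$, whereas Theorem~\ref{thm:main} makes
an assumption only about $c$ itself. That route does not prove
Theorem~\ref{thm:main}: as shown in \cite{lossoi}, multicalibration for $\mC$
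does not imply loss outcome indistinguishability, even for the $\ell_4$ loss.

\paragraph{Linearizing a convex function.}
Drawing a supporting line at the mean is the textbook proof of Jensen's
inequality \cite{durrett}, and replacing convex losses by their tangents is
standard in online optimization \cite{zinkevich}. What we add is the
observation that drawing the lines for all labels at one common point produces
the covariance in the definition of multicalibration, together with a choice of
lines that covers every nice loss.

\section{Notation and Preliminaries}
\label{sec:prelim}

The definitions in this section are those of \cite{omni}. We write
$(\x,\y)\sim\D$ for a sample from a distribution on $\X\times\Y$, where
$\Y=\zo$ until Section~\ref{sec:real}. The class $\mC$ consists of functions
$c:\X\to\R$, assumed integrable so that the covariances below exist. For a loss
$\ell:\Y\times\R\to\R$ and a hypothesis $h$, put
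$\ell_\D(h)=\E_\D[\ell(\y,h(\x))]$. We identify a number with the constant
hypothesis taking that value. Covariance is the bilinear form
\[ \Cov[\z,\z']=\E\bigl[(\z-\E[\z])\,\z'\bigr]. \]

\subsection{Nice loss functions}

\begin{definition}
Let $B,\eps\geq0$. A loss $\ell$ is \emph{$(B,\eps)$-nice} if there is a
nonempty closed interval $I=I_\ell$, possibly unbounded, such that for every
label $y$ the function $\phi=\ell(y,\cdot)$ is convex on $\R$ and satisfies:
\begin{enumerate}
\item {\bf ($B$-Lipschitzness)} $|\phi(t)-\phi(t')|\leq B|t-t'|$ for all
$t,t'\in I$.
\item {\bf ($\eps$-optimality)} $\inf_I\phi\leq\inf_\R\phi+\eps$.
\end{enumerate}
The family of these losses is denoted $\mL(B,\eps)$.
\end{definition}

If $\phi:\R\to\R$ is convex, the slope of its chord between $v$ and $t$ is
nondecreasing in $v\neq t$. Hence, for any $u<t$, its left derivative $g$ at
$t$ satisfies
\begin{equation}
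\label{eq:tangent}
g=\sup_{u\leq v<t}\frac{\phi(t)-\phi(v)}{t-v}
\qquad\text{and}\qquad
\phi(s)\geq\phi(t)+g\,(s-t)\ \text{ for all } s\in\R.
\end{equation}

\subsection{Omnipredictors}

\begin{definition}
\label{def:omni}
A predictor $f:\X\to[0,1]$ is an \emph{$(\mL,\mC,\delta)$-omnipredictor} if
each $\ell\in\mL$ admits a post-processing $k:[0,1]\to\R$ with
\[ \ell_\D(k\circ f)\leq\min_{c\in\mC}\ell_\D(c)+\delta. \]
\end{definition}

Let $\mS=\{S_1,\dots,S_m\}$ be a partition of $\X$ into \emph{states}. We
ignore states of probability zero, and write $\D_i$ for $\D$ conditioned on
$\x\in S_i$. The \emph{canonical predictor} $f^\mS$ takes the value
$p_i=\E_{\D_i}[\y]$ on $S_i$.

\subsection{Multicalibration}

\begin{definition}
\label{def:mc}
The partition $\mS$ is \emph{$\alpha$-approximately multicalibrated} for
$\mC,\D$ if
\begin{equation}
\label{eq:mc}
\sum_i\D(S_i)\,\Bigl|\Cov_{\D_i}[c(\x),\y]\Bigr|\leq\alpha
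\qquad\text{for all } c\in\mC.
\end{equation}
\end{definition}

\section{Omnipredictors for convex losses}
\label{sec:binary}

\subsection{Post-processing}

As in \cite{omni}, a user with a nice loss $\ell$ responds to the prediction
$p$ with
\[ k_\ell(p)\in\argmin_{t\in I_\ell}\ \bigl(p\,\ell(1,t)+(1-p)\,\ell(0,t)\bigr). \]
Write $h=k_\ell\circ f^\mS$. For $p=p_i$, the quantity being minimized is
$\ell_{\D_i}(t)$, so on each state $h$ is the best constant action in
$I_\ell$.\footnote{If $I_\ell$ is unbounded, the minimizer may not exist, as
for the logistic loss at $p=1$. Theorem~\ref{thm:main} holds regardless,
because its proof compares $k_\ell(p_i)$ only with one point $t_i$ determined
by $c$. Take $c$ to attain the minimum in Definition~\ref{def:omni}, and define
$k_\ell$ by minimizing over the finite set of these points.}

\subsection{Loss minimization through supporting lines}

\begin{theorem}[{\cite[Theorem 6.3]{omni}}]
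\label{thm:main}
Let $\D$ be a distribution on $\X\times\zo$, and let $\mS$ be
$\alpha$-approximately multicalibrated for $\mC,\D$. Then $f^\mS$ is an
$(\mL(B,\eps),\mC,2\alpha B+\eps)$-omnipredictor, with post-processing
$k_\ell$.
\end{theorem}

The next lemma supplies the lines. Its two cases correspond to the two
conditions in the definition of a nice loss.

\begin{lemma}
\label{lem:line}
Let $\ell$ be $(B,\eps)$-nice, let $\mu\in\R$, and let $t$ be the point of
$I_\ell$ nearest to $\mu$. For each label $y$ there is a slope $g(y)\in[-B,B]$
such that
\[ \ell(y,s)\ \geq\ \ell(y,t)-\eps+g(y)\,(s-\mu)
\qquad\text{for all } s\in\R. \]
\end{lemma}

\begin{proof}
Let $\phi=\ell(y,\cdot)$. If $t$ minimizes $\phi$ over $I_\ell$, then $g(y)=0$
works, by $\eps$-optimality.

Otherwise $\phi(u)<\phi(t)$ for some $u\in I_\ell$, and after reflecting the
real line we may assume $u<t$. Then $\mu\geq t$, or else some point of $[u,t)$
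would be nearer to $\mu$. Let $g(y)$ be the left derivative of $\phi$ at $t$.
By \eqref{eq:tangent} and $B$-Lipschitzness, $0<g(y)\leq B$ and
\[ \phi(s)\ \geq\ \phi(t)+g(y)\,(s-t)\ \geq\ \phi(t)+g(y)\,(s-\mu). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\ell\in\mL(B,\eps)$, $c\in\mC$ and a state $S_i$. Lemma~\ref{lem:line}
with $\mu=\E_{\D_i}[c(\x)]$ gives a point $t_i\in I_\ell$ and slopes $g_i(y)$.
Put $y=\y$ and $s=c(\x)$, and take the expectation under $\D_i$. Since
$\ell_{\D_i}(t_i)\geq\ell_{\D_i}(h)$, we get
\begin{equation}
\label{eq:state}
\ell_{\D_i}(c)\ \geq\ \ell_{\D_i}(h)-\eps+\Cov_{\D_i}[c(\x),g_i(\y)].
\end{equation}
As $g_i(\y)=g_i(0)+(g_i(1)-g_i(0))\,\y$, the last term is at least
$-2B\,|\Cov_{\D_i}[c(\x),\y]|$. Averaging over the states and using
\eqref{eq:mc} gives $\ell_\D(c)\geq\ell_\D(h)-\eps-2\alpha B$.
\end{proof}

The extension to linear combinations follows as in \cite{omni}. Let $\mLC(W)$
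consist of the finite sums $w_0+\sum_{j\geq1}w_jc_j$ with $c_j\in\mC$ and
$\sum_{j\geq1}|w_j|\leq W$.

\begin{corollary}[{\cite[Corollary 6.5]{omni}}]
Under the assumptions of Theorem~\ref{thm:main}, $f^\mS$ is an
$(\mL(B,\eps),\mLC(W),2\alpha BW+\eps)$-omnipredictor.
\end{corollary}

\begin{proof}
By bilinearity and the triangle inequality, \eqref{eq:mc} holds for $\mLC(W)$
with $\alpha W$ in place of $\alpha$. Apply Theorem~\ref{thm:main} to this
class.
\end{proof}

\section{Omnipredictors for multi-class and real-valued labels}
\label{sec:real}

For a general label set, $f^\mS$ outputs on $S_i$ the distribution of $\y$
under $\D_i$, and $k_\ell$ maps a distribution of labels to its best action in
$I_\ell$. Definition~\ref{def:omni} is read with such predictors and
post-processings. Following \cite[Definitions 5.7 and 5.8]{omni}, approximate
multicalibration now means that \eqref{eq:mc} holds with $\y$ replaced by
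\begin{enumerate}
\item $\ind{\y=j}$, for every $j$, in the {\bf multi-class setting}
$\Y=\{1,\dots,l\}$;
\item $\ind{\y\in J}$, for every closed interval $J\subseteq[0,1]$, in the
{\bf real-valued setting} $\Y=[0,1]$.
\end{enumerate}
Neither Lemma~\ref{lem:line} nor the derivation of \eqref{eq:state} used that
the label is binary. It remains to express $g_i$ in terms of these indicators.

\begin{theorem}[{\cite[Theorem 8.1]{omni}}]
Let $\Y=\{1,\dots,l\}$, and let $\mS$ be $\alpha$-approximately multicalibrated
for $\mC,\D$. Then $f^\mS$ is an
$(\mL(B,\eps),\mC,l\alpha B+\eps)$-omnipredictor.
\end{theorem}

\begin{proof}
Since $g_i(\y)=\sum_jg_i(j)\ind{\y=j}$, the last term of \eqref{eq:state} is at
least $-B\sum_j|\Cov_{\D_i}[c(\x),\ind{\y=j}]|$. Average over the states.
\end{proof}

\subsection{Improved bounds for smooth losses}

For $\Y=[0,1]$ and losses that are also $B$-Lipschitz in the label, \cite{omni}
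round the label to $l$ values and apply the multi-class theorem. The error is
$O(l\alpha B+B/l)+\eps$, which is $O(B\sqrt{\alpha})+\eps$ for the best choice
of $l$. Inequality \eqref{eq:state} records how the slope depends on the label,
so for smooth losses no rounding is needed.

Call a nice loss \emph{$L$-smooth} if it is continuous in $y$, differentiable
in $t$, and its derivative $\ell'(y,t)$ with respect to $t$ is $L$-Lipschitz in
$y$ for each $t\in I_\ell$. For example, when $p\geq2$ the loss $|y-t|^p$ is
$(p,0)$-nice and $p(p-1)$-smooth, with $I_\ell=[0,1]$.

\begin{theorem}
Let $\Y=[0,1]$, let $\mS$ be $\alpha$-approximately multicalibrated for
$\mC,\D$, and let $\mL$ consist of the $L$-smooth losses in $\mL(B,\eps)$. Then
$f^\mS$ is an $(\mL,\mC,\alpha L+\eps)$-omnipredictor.
\end{theorem}

\begin{proof}
The slope $g_i(y)$ chosen in the proof of Lemma~\ref{lem:line} is $0$ if
$I_\ell$ is a single point. Otherwise it equals $\ell'(y,t_i)$,
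$\max(\ell'(y,t_i),0)$ or $\min(\ell'(y,t_i),0)$, according as $t_i$ is an
interior point, the right endpoint or the left endpoint of $I_\ell$. In every
case $g_i$ is $L$-Lipschitz, so
\[ g_i(y)=g_i(0)+\int_0^1g_i'(v)\,\ind{y\in[v,1]}\,dv \]
with $|g_i'|\leq L$ almost everywhere. By Fubini's theorem,
\[ \Bigl|\Cov_{\D_i}[c(\x),g_i(\y)]\Bigr|
\leq L\int_0^1\Bigl|\Cov_{\D_i}\bigl[c(\x),\ind{\y\in[v,1]}\bigr]\Bigr|\,dv. \]
For each $v$, the average of the integrand over the states is at most $\alpha$.
Averaging \eqref{eq:state} therefore gives
$\ell_\D(c)\geq\ell_\D(h)-\eps-\alpha L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{durrett}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Fifth edition, Cambridge University Press, 2019.

\bibitem{fp}
G.~Farina and J.~C.~Perdomo.
An efficient black-box reduction from online learning to multicalibration, and
a new route to $\Phi$-regret minimization.
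arXiv:2604.19592, 2026.

\bibitem{online}
S.~Garg, C.~Jung, O.~Reingold and A.~Roth.
Oracle efficient online multicalibration and omniprediction.
In \emph{SODA}, 2024. arXiv:2307.08999.

\bibitem{lossoi}
P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability.
In \emph{ITCS}, 2023. arXiv:2210.08649.

\bibitem{omni}
P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan and U.~Wieder.
Omnipredictors.
In \emph{ITCS}, 2022. Statement numbers refer to arXiv:2109.05389.

\bibitem{swap}
P.~Gopalan, M.~P.~Kim and O.~Reingold.
Swap agnostic learning, or characterizing omniprediction via multicalibration.
In \emph{NeurIPS}, 2023. arXiv:2302.06726.

\bibitem{hkrr}
\'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold and G.~N.~Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses.
In \emph{ICML}, 2018.

\bibitem{constrained}
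L.~Hu, I.~Livni-Navon, O.~Reingold and C.~Yang.
Omnipredictors for constrained optimization.
In \emph{ICML}, 2023. arXiv:2209.07463.

\bibitem{nr}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction.
arXiv:2606.20557, 2026.

\bibitem{okk}
P.~Okoroafor, R.~Kleinberg and M.~P.~Kim.
Near-optimal algorithms for omniprediction.
arXiv:2501.17205, 2025.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
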